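\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{conj}{Conjecture}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Risk}{\mathcal{R}}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Pure Differentially Private Optimization with Heavy-tailed Data: Optimal Rates Require Quadratic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the optimal rates of private optimization with heavy-tailed gradients can be reached by light-weight methods such as clipped gradient descent. Under pure differential privacy (DP) they cannot. Consider any private algorithm that makes $T$ passes over $n$ samples and keeps $s$ bits of memory, and let $S=sT$. If gradients have bounded $p$-th moments in every direction and $\epsilon$ is constant, then for $d\le S\ll d^2$ its risk is $\Omega(\min\{1,(\Gamma d/n)^{1-1/p}\})$, where $\Gamma=(d^2/S)^{1/3}$. This bound is unconditional and holds for linear losses. For $p=2$, the minimax rate therefore requires $S=\Omega(d^2)$ however many samples are available, and $\tilde O(d^2)$ bits suffice for these losses. For Gaussian mean estimation from $\tilde\Theta(d)$ samples we determine the whole tradeoff: the optimal error is $\tilde\Theta((d^2/S)^{1/4})$. We also show that improving on the $p=2$ rate by using higher moments yields a test for a planted sparse vector problem that is conjectured to be hard. Under approximate DP with polynomially small $\delta$, neither obstacle is present.
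\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{dmns} is the standard formal guarantee for learning from personal data. Most private training follows one template: clip the gradients, average them and add noise \cite{abadi}. This template stores a few vectors and reads the data a few times. Since gradient noise is often heavy-tailed \cite{simsekli}, a line of work has studied the best possible risk under moment conditions \cite{wxdx,klz,alt,zhao,lowy}. Zhao et al.\ \cite{zhao} assume bounded $p$-th moments in every direction. They analyze simple clipping, and then turn to an iterative method that stores about $d$ group means, or $d^2$ numbers. It is natural to ask whether such heavier methods are ever necessary.

The question already arises for linear losses, where optimization amounts to mean estimation. Under directional moments and $\epsilon$-DP, the minimax rate is, up to logarithmic factors \cite{bd,ksu},
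\begin{equation}\label{eq:minimax}
\sqrt{\frac dn}+\left(\frac{d}{n\epsilon}\right)^{1-\frac1p}.
\end{equation}
(The larger lower bound quoted in \cite{zhao} was proved in \cite{klz} for coordinate-wise moments.) Under $(\epsilon,\delta)$-DP with $\delta=1/\mathrm{poly}(n)$, one pass of clipping attains \eqref{eq:minimax} up to logarithmic factors. Under pure DP, clipping has $d^{3/2}$ in place of $d$ in the second term. Hopkins, Kamath and Majid \cite{hkm} removed this loss for $p=2$ using semidefinite programming. For $p>2$, the known optimal estimators take exponential time \cite{ksu}. To our knowledge, it was open whether a light-weight method can be optimal under pure DP, and whether a polynomial-time method can be optimal for $p>2$.

We give a negative answer to the first question, and a conditional negative answer to the second. Both rest on one observation. An accurate pure DP algorithm must be able to rule out, with failure probability $e^{-\Omega(d)}$, that a hidden group of about $d/\epsilon$ samples has moved the mean. This is so even if the algorithm is only required to be accurate with constant probability.

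\emph{1) Memory lower bound.} Let $S$ be the memory in bits times the number of passes. We allow unlimited computation and randomness, and only the final output has to be private. For $d\le S\ll\epsilon d^2$, we show that the privacy term of \eqref{eq:minimax} must grow to
\[
\left(\frac{\Gamma d}{n\epsilon}\right)^{1-\frac1p},\qquad \Gamma=\left(\frac{\epsilon d^2}{S}\right)^{1/3}.
\]
In particular, a method with $\tilde O(d)$ memory and polylogarithmically many passes needs $\tilde\Omega(d^{4/3})$ samples for constant accuracy, while $\tilde O(d)$ samples suffice statistically. The bound extends to $\delta>0$, with $d\min\{d,\ln(1/\delta)\}$ in place of $d^2$.

\emph{2) Coordinate splitting.} We give a simple one-pass method for every memory size. At constant $\epsilon$, it shows that the threshold $d^2$ is sharp. For Gaussian data and $n=\tilde\Theta(d)$, it matches our lower bound throughout the range from linear to quadratic memory.

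\emph{3) Time lower bound.} With unlimited memory, we show that any $\epsilon$-DP algorithm with risk $o(\sqrt{d/(n\epsilon)})$ can detect a planted sparse vector. In the conjectured hard range $n\le d^{5/4-\Omega(1)}$, moments beyond the second are thus of no use to a polynomial-time pure DP algorithm.

Table \ref{tab} compares the resulting sample sizes with earlier bounds.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c}
\hline
Source & Privacy & Memory $\times$ passes & Samples\\
\hline
Clipping \cite{ksu} & $\delta=1/\mathrm{poly}(n)$ & $\tilde O(d)$ & $\tilde O(d)$\\
Clipping \cite{ksu} & pure & $\tilde O(d)$ & $O(d^{3/2})$\\
\cite{hkm} & pure & $\tilde O(d^2)$ & $\tilde O(d)$\\
\textbf{Coordinate splitting} & pure & $\tilde O(S)$ & $\tilde O(d^2/S^{1/2})$\\
\hline
Lower bound \cite{bd} & pure & any & $\Omega(d)$\\
\textbf{Lower bound} & pure & $S$ & $\Omega(d^{5/3}/S^{1/3})$\\
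\hline
\end{tabular}
\caption{Samples needed for a small constant excess risk, with constant $\epsilon$ and $d\le S\le d^2$.}\label{tab}
\end{table}

\section{Related Work}

\textbf{DP optimization with heavy tails.} After the early bounds of \cite{wxdx,klz}, near-optimal rates under moment conditions on the gradient norm were obtained in \cite{alt} for approximate DP and in \cite{lowy} for pure DP. Directional moments, as in \cite{ksu,zhao}, allow a better dependence on $d$. Under pure DP, efficient estimators that exploit them come from robust statistics \cite{hkm,hkmn}. Menart and Nikolov \cite{mn} bound the number of gradient queries when the oracle itself is private. We place no privacy requirement on intermediate quantities.

\textbf{Memory lower bounds.} Privacy is known to increase the space needed for some streaming problems, under cryptographic assumptions \cite{dswz} or under user-level privacy \cite{elm}. We know of no earlier result of this kind for mean estimation or convex optimization. Several of our tools are classical: the reduction from streaming to communication \cite{ams}, packing through group privacy \cite{ht}, and Talagrand's transport inequality \cite{talagrand}. We combine the last with Gaussian smoothing in the manner of \cite{pw}. Memory bounds for detecting planted structure, without privacy, appear in \cite{ds,dh}.

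\textbf{Computational hardness of private estimation.} Georgiev and Hopkins \cite{gh} showed that private estimators with \emph{very high} success probability are robust. Such estimators inherit the hardness of robust estimation \cite{hl,dhpt}. The hard instances of Diakonikolas, Hopkins, Pensia and Tiegel \cite{dhpt}, which conceal outliers behind an unknown covariance, are the closest to those in Section \ref{sec:time}. The route through robustness needs a very small failure probability, whereas our reduction applies to expected risk.

\section{Preliminaries}

We write $\norm{\cdot}$ for the $\ell_2$ or operator norm. The notation $\lesssim$ hides constants that depend only on $p$, and $\tilde O$ hides polylogarithmic factors.

\begin{defi}
(Differential privacy \cite{dmns}) An algorithm $\A$ is $(\epsilon,\delta)$-DP if $\Pb(\A(D)\in E)\le e^\epsilon\Pb(\A(D')\in E)+\delta$ for all events $E$ and all datasets $D,D'$ that differ in one entry. The case $\delta=0$ is called $\epsilon$-DP, or pure DP.
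\end{defi}

Throughout, $0<\epsilon\le1$ and $0\le\delta\le\epsilon^2$. We put
\[
\Lambda=\min\{d,\ln(1/\delta)\},
\]
so that $\Lambda=d$ under pure DP.

\begin{defi}\label{def:stream}
(Streaming algorithm) A streaming algorithm reads the samples in a fixed order $T$ times and keeps $s$ bits between consecutive samples. Its next state is an arbitrary measurable function of the current state, the current sample, the time index and a random string that is independent of the data. Its output is a function of the final state and the random string. Its \emph{budget} is $S=sT$.
\end{defi}

The random string is secret and free of charge, as is the working space used within one update. The model includes full-batch gradient methods, and minibatch methods that shuffle the data once. Any form of clipping, momentum or preconditioning is allowed.

\begin{lem}\label{lem:basics}
The following facts are standard.

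(1) (Group privacy) If $\A$ is $(\epsilon,\delta)$-DP and $D,D'$ differ in at most $k$ entries, then $\Pb(\A(D)\in E)\le e^{k\epsilon}(\Pb(\A(D')\in E)+\delta/\epsilon)$. Here $\delta/\epsilon\le\sqrt\delta\le e^{-\Lambda/2}$.

(2) (Transport inequality \cite{talagrand}) Let $\gamma$ be a standard Gaussian measure and let $\gamma(A)>0$. There is a coupling of $X\sim\gamma$ and $X'\sim\gamma(\cdot\mid A)$ whose mean squared Euclidean distance is at most $2\ln(1/\gamma(A))$.

(3) (Change of measure) For probability measures $P,Q$ and any event $E$, we have $P(E)\ln(1/Q(E))\le\KL(P\|Q)+\ln2$.

(4) (Chi-square tails) If $g\sim\N(0,I_d/d)$, then $\Pb(\norm g^2\ge2)\le e^{-d/7}$, $\Pb(\norm g^2\le3/4)\le e^{-d/64}$, and $\Pb(\norm{g-y}^2\le2/9)\le e^{-d/3}$ for every fixed $y$.
\end{lem}

Given i.i.d.\ samples $Z_1,\dots,Z_n$, the goal is to minimize $F(w)=\E[l(w,Z)]$ over $\mathcal W$. The risk of an output $\hat w\in\mathcal W$ is $\E[F(\hat w)]-\min_{\mathcal W}F$. We use the moment condition of \cite{zhao}, with normalized constants.

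\begin{ass}\label{ass}
$\mathcal W$ is the unit ball of $\mathbb R^d$, and $l$ is convex in $w$. For some $p\ge2$, we have $\E|\ip v{\nabla l(w,Z)}|^p\le1$ for all $w\in\mathcal W$ and all unit vectors $v$.
\end{ass}

A \emph{linear instance} is an instance of Assumption \ref{ass} with $l(w,Z)=-\ip wZ$. Let $\Risk(\A)$ be the worst risk of $\A$ over linear instances. These instances are smooth, so lower bounds on $\Risk$ apply to the class studied in \cite{zhao}. Conversely, an estimate $\hat\mu$ of $\mu=\E Z$ gives the point $\hat\mu/\norm{\hat\mu}$, whose excess loss is at most $2\norm{\hat\mu-\mu}$.

Our benchmark is clipping \cite{ksu}. On a linear instance, $\E\norm Z^p\le d^{p/2}$. By H\"older's inequality, clipping at radius $R$ has bias at most $\Pb(\norm Z>R)^{1-1/p}\le(\sqrt d/R)^{p-1}$. The Gaussian or $\ell_2$-Laplace noise has norm $O(R\sqrt{d\Lambda}/(n\epsilon))$. Optimizing $R$, one pass with $\tilde O(d)$ bits gives
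\begin{equation}\label{eq:clip}
\Risk\lesssim\sqrt{\frac dn}+\left(\frac{d\sqrt\Lambda}{n\epsilon}\right)^{1-\frac1p}.
\end{equation}
For samples from $\N(\mu,I)$ with $\norm\mu\le\sqrt d$, a radius $R=\tilde O(\sqrt d)$ gives error $\tilde O(\sqrt{d/n}+d\sqrt\Lambda/(n\epsilon))$. Our upper bound uses the following stronger estimator.

\begin{thm}\label{thm:hkm}
(From \cite{hkm}) There is a polynomial-time $\epsilon$-DP estimator with the following property. For every distribution on $\mathbb R^g$ with covariance $\preceq I$ and mean of norm at most $R$, it has error at most $\alpha\le1$ with probability $1-\beta$, given $\frac{g}{\alpha^2\epsilon}\,\mathrm{polylog}(g,R,\frac1\alpha,\frac1\epsilon,\frac1\beta)$ samples.
\end{thm}

Finally, a good optimizer reveals the direction of the mean.

\begin{lem}\label{lem:direction}
Suppose $\Risk(\A)\le\theta/1000$. On every linear instance with $\E Z=\theta u$ and $|\norm u-1|\le1/6$, we have $\Pb(\norm{\hat w-u}\le1/3)\ge0.9$.
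\end{lem}
\begin{proof}
Let $\bar u=u/\norm u$. The excess loss is $\theta\norm u(1-\ip{\hat w}{\bar u})\ge\frac{5\theta}{12}\norm{\hat w-\bar u}^2$. If $\norm{\hat w-u}>1/3$, then $\norm{\hat w-\bar u}>1/6$, and the excess loss is above $\theta/100$. Markov's inequality gives the claim.
\end{proof}

\section{Memory Lower Bound}

We explain the idea first. We then prove a bound for Gaussian mean estimation and transfer it to heavy-tailed optimization.

\subsection{Intuition}

Suppose that $k\approx d/\epsilon$ samples are pushed in a random direction $z$, and all other samples are pushed slightly the opposite way, so that the overall mean is unchanged. With the $k$ samples removed, the data say almost nothing about $z$. By group privacy, an $\epsilon$-DP algorithm can therefore track the overall mean along $z$ only with probability $e^{-\Omega(d)}$. On ordinary data, an accurate algorithm does so with constant probability. It must tell the two situations apart with exponentially small one-sided error.

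To make this difficult, we cut the stream into $m$ blocks and hide $k/m$ of the special samples in each. We do so in such a way that each block, taken alone, is exactly Gaussian. The only evidence of planting is that different blocks share the same $z$, and this evidence has to pass through the memory. We show that a message of $S$ bits about a block of length $t$ carries only $O(S/t)$ nats of it. The total evidence is $O(m^2S/n)$, while the hidden samples move the mean by about $\sqrt{kmd}/n$. The bound follows by taking $m$ as large as possible subject to $m^2S/n\ll d$.

\subsection{Mean Estimation}\label{sec:mean}

\begin{thm}\label{thm:mean}
Let $\Lambda\ge2000$, $n\ge d/\epsilon$ and $1\le S\le\Lambda n/4000$. There is a radius $r\le\sqrt d/2$ with
\begin{equation}\label{eq:r}
r\gtrsim\min\left\{\sqrt{\frac dn}\left(\frac{d^2\Lambda}{n\epsilon^2S}\right)^{1/4},\ \frac{d\sqrt\Lambda}{n\epsilon}\right\}
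\end{equation}
such that the following holds. Draw $u\sim\N(0,I_d/d)$, and then draw $n$ samples from $\N(ru,I_d)$. Every $(\epsilon,\delta)$-DP streaming estimator with budget $S$ satisfies $\Pb(\norm{\hat\mu-ru}\le r/3)<1/2$.
\end{thm}

The second term in \eqref{eq:r} is the noise level of clipping. The first term is the non-private error, multiplied by a factor that is large when $nS\ll d^2\Lambda/\epsilon^2$.

The rest of this subsection gives the construction and three lemmas. Appendix \ref{app:mean} combines them.

\emph{1) The planted stream.} Fix integers $m,h\ge1$ and $t\ge2h$. For a uniformly random set $H\subset\{1,\dots,t\}$ of size $h$, define $a\in\mathbb R^t$ by
\[
a_i=\sqrt{\frac{t-h}{th}}\quad(i\in H),\qquad a_i=-\sqrt{\frac{h}{t(t-h)}}\quad(i\notin H).
\]
Then $\norm a=1$ and $\ip a{\mathbf 1}=0$. By permutation symmetry,
\begin{equation}\label{eq:iso}
\E[aa^\top]=\frac{I-\mathbf 1\mathbf 1^\top/t}{t-1}\preceq\frac{I}{t-1}.
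\end{equation}
Let $\gamma$ be the law of a $t\times d$ matrix with independent standard normal entries. For $z\in\mathbb R^d$, let $\gamma_z$ be the law of
\begin{equation}\label{eq:plant}
(I-aa^\top)G+\frac{1}{\sqrt2}\,a(z+\xi)^\top,
\end{equation}
where $a$, $G\sim\gamma$ and $\xi\sim\N(0,I_d)$ are independent.

We compare two experiments. Both draw $u\sim\N(0,I_d/d)$ and $z\sim\N(0,I_d)$ independently. Given $(u,z)$, the honest experiment $\Pb_0$ draws $m$ independent matrices from $\gamma$, and the planted experiment $\Pb_1$ draws $m$ independent matrices from $\gamma_z$. In both, we add $ru$ to every row and run the estimator on the resulting stream of rows.

\emph{2) Limited memory cannot separate the experiments.} The key estimate concerns one block. Planting changes the logarithm of the measure of any set by only a small fraction, on average over $z$.

\begin{lem}\label{lem:block}
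For every measurable set $A$ with $\gamma(A)>0$,
\[
\E_z\left[\ln\frac{\gamma(A)}{\gamma_z(A)}\right]\le\frac1{t-1}\ln\frac1{\gamma(A)}.
\]
\end{lem}

\begin{lem}\label{lem:transcript}
For a streaming estimator with budget $S$, the laws of $(u,z,\hat\mu)$ in the two experiments satisfy $\KL(\Pb_0\|\Pb_1)\le2mS/t$.
\end{lem}

\emph{3) Privacy must separate them.} Let
\begin{equation}\label{eq:tau}
\tau=\sqrt{\frac{h}{2t(t-h)}}.
\end{equation}
By \eqref{eq:plant}, in the planted stream each row outside $H$ equals $ru-\tau z$ plus a function of $(H,G,\xi)$. Once the hidden rows are erased, the data depend on $(u,z)$ only through $ru-\tau z$. The next lemma shows that the event
\begin{equation}\label{eq:event}
E=\left\{\norm{\hat u-u}\le\tfrac13,\ \ip{\hat u-u}{z}\ge0\right\},\qquad\hat u=\hat\mu/r,
\end{equation}
is then very unlikely.

\begin{lem}\label{lem:shift}
Let $0<b\le1$. Suppose $\hat u$ is a function of $u-bz/\sqrt d$ and of randomness independent of $(u,z)$. Then $\Pb(E)\le4e^{-b^2d/120}$.
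\end{lem}

In the honest experiment $z$ is independent of the error, so $E$ has constant probability for an accurate estimator. Lemma \ref{lem:transcript} carries this lower bound to the planted experiment. Group privacy and Lemma \ref{lem:shift} then give a contradiction. The three lemmas are proved in Appendices \ref{app:block} and \ref{app:shift}.

\subsection{Optimization}

For Gaussian data, the effect of limited memory fades as $n$ grows. With heavy tails it persists, because the hard instance can be placed in a small fraction of large gradients. This gives our main result.

\begin{thm}\label{thm:main}
Let $\Lambda\ge2000$ and $d\le S\le\epsilon d\Lambda/4000$. For every $n$ and every $p\ge2$, every $(\epsilon,\delta)$-DP streaming algorithm $\A$ with budget $S$ satisfies
\begin{equation}\label{eq:main}
\Risk(\A)\gtrsim\min\left\{1,\left(\frac{\Gamma d}{n\epsilon}\right)^{1-\frac1p}\right\},\qquad\Gamma=\left(\frac{\epsilon d\Lambda}{S}\right)^{1/3}.
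\end{equation}
\end{thm}

The proof is in Appendix \ref{app:main}. Take pure DP and $p=2$, so that the minimax rate is $\sqrt{d/(n\epsilon)}$. An algorithm with vanishing risk that is within a factor $K$ of this rate needs
\[
sT\gtrsim\epsilon d^2/K^6
\]
(for budgets of at least $d$). At constant $\epsilon$, an optimal method with a bounded number of passes needs quadratic memory, and one with $\tilde O(d)$ memory needs $\tilde\Omega(d)$ passes. For $\delta=1/\mathrm{poly}(n)$, the factor $\Gamma$ is at most logarithmic, in agreement with \eqref{eq:clip}.

\section{Coordinate Splitting Method}

We now give an upper bound for every memory size. The method has a parameter $g\in\{1,\dots,d\}$ and three steps.
\begin{enumerate}
\item Divide the coordinates into $J=\lceil d/g\rceil$ groups of size at most $g$, and divide the stream into $J$ consecutive segments.
\item In segment $j$, keep only the coordinates in group $j$. Divide the segment into $K=\tilde O(g/\epsilon)$ buckets and store the bucket means.
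\item At the end of the segment, apply Theorem \ref{thm:hkm} to these means. Record the estimate for group $j$ and discard the buckets.
\end{enumerate}

\begin{thm}\label{thm:upper}
Coordinate splitting is $\epsilon$-DP, makes one pass and keeps $\tilde O(d+g^2/\epsilon)$ bits. Suppose the samples have covariance $\preceq I$ and mean of norm at most $\sqrt d$, and $n\ge JK=\tilde O(d/\epsilon)$. Then with probability $1-\beta$,
\[
\norm{\hat\mu-\mu}=\tilde O\left(\frac{d}{\sqrt{gn\epsilon}}\right).
\]
\end{thm}

The proof is in Appendix \ref{app:upper}. The lower bounds are now seen to be tight, up to logarithmic factors, in three respects. The first two are for pure DP with constant $\epsilon$.

\emph{1) The memory threshold.} For linear instances with $p=2$, the choice $g=d$ attains the minimax rate with $\tilde O(d^2)$ bits, for every $n$. By Theorem \ref{thm:main}, $\tilde\Omega(d^2)$ bits are necessary.

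\emph{2) The whole tradeoff at near-linear sample size.} Consider $\N(\mu,I)$ with $\norm\mu\le\sqrt d$ and $n=d\,\mathrm{polylog}(d)$. Theorem \ref{thm:mean} and Theorem \ref{thm:upper} with $g\approx\sqrt S$ show that the optimal error is $\tilde\Theta((d^2/S)^{1/4})$ for all $d\,\mathrm{polylog}(d)\le S\le d^2$.

\emph{3) The sample size at which privacy becomes free.} Let $S\ge d$ and $n\ge d/\epsilon$. By Theorem \ref{thm:mean}, error $O(\sqrt{d/n})$ on Gaussian data requires
\[
nS\gtrsim d^2\Lambda/\epsilon^2.
\]
(If $S>\Lambda n/4000$, this holds automatically.) Clipping meets the bound with $S=\tilde O(d)$ and $n=d\Lambda/\epsilon^2$. Its dependence on $d$, $\epsilon$ and $\delta$ is thus optimal here among methods with near-linear budget.

The upper bounds in Table \ref{tab} also hold for general convex losses under Assumption \ref{ass}. For a target risk $O(\alpha)$, divide the stream into $\lceil\alpha^{-2}\rceil$ batches. Estimate one gradient from each batch to accuracy $\alpha$, and run projected gradient descent with step size $\alpha$ and averaging. Each sample is used once, so privacy is preserved. For constant $\alpha$, the sample size and memory keep the same order.

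\section{Time Lower Bound}\label{sec:time}

For $p>2$ and small $\epsilon$, the rate \eqref{eq:minimax} is below the rate $\sqrt{d/(n\epsilon)}$ of Theorem \ref{thm:hkm}. We now drop the memory limit and ask whether this gain is available in polynomial time.

\subsection{The Planted Problem}

For $\eta,\sigma^2\in(0,1/100]$, put $\Delta=\sqrt{(1-\sigma^2)\eta/(1-\eta)}$. Under the \emph{null} law, $X_1,\dots,X_n$ are i.i.d.\ $\N(0,I_d)$. Under the \emph{planted} law, $v$ is a uniformly random unit vector and
\begin{equation}\label{eq:pancake}
X_i=(I-vv^\top)G_i+\big(\Delta(y_i/\eta-1)+\sigma\xi_i\big)v,
\end{equation}
with independent $G_i\sim\N(0,I_d)$, $y_i\sim\mathrm{Bernoulli}(\eta)$ and $\xi_i\sim\N(0,1)$. Both laws have mean zero and identity covariance. In the planted case, the column span of the data contains a noisy, centered sparse vector. This is a one-sided version of the planted sparse vector problem \cite{mw}, and an instance of the hidden-direction problems of \cite{dks,dhpt}.

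\begin{conj}\label{conj}
Fix $\kappa>0$. Let $d\le n\le d^{5/4-\kappa}$ and $\eta,\sigma^2\in[\frac d{100n},\frac1{100}]$. As $d\to\infty$, no polynomial-time test distinguishes the two laws with both error probabilities at most $1/3$.
\end{conj}

The known lattice attacks on such problems \cite{zswb} need far smaller noise. The usual evidence from low-degree polynomials holds, by a calculation that follows \cite{mw} and is given in Appendix \ref{app:ld}.

\begin{lem}\label{lem:ld}
In the setting of Conjecture \ref{conj}, every polynomial $f$ of degree at most $d^\kappa$ satisfies $|\E_{\rm planted}f-\E_{\rm null}f|\le o(1)\sqrt{\mathrm{Var}_{\rm null}f}$.
\end{lem}

\subsection{Application in DP Optimization}

The following reduction is unconditional. It is proved in Appendix \ref{app:time}.

\begin{thm}\label{thm:time}
For each $p\ge2$ there is $c_p>0$ with the following property. Let $\Lambda=d$ and $n\ge d/\epsilon$. Let $\A$ be $(\epsilon,\delta)$-DP with $\Risk(\A)\le c_p\sqrt{d/(n\epsilon)}$. Set $\eta=d/(100n\epsilon)$ and $\sigma^2=d/(100n)$. There is a test, using one call to $\A$ and $O(nd^2)$ further operations, that accepts the null law with probability at least $0.9-e^{-\Omega(d)}$ and the planted law with probability $e^{-\Omega(d)}$.
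\end{thm}

Under Conjecture \ref{conj}, the polynomial-time pure DP rate for linear instances is therefore $\tilde\Theta(\sqrt{d/(n\epsilon)})$ for every $p\ge2$, whenever $d/\epsilon\le n\le d^{5/4-\kappa}$. For example, take $p=4$, $n=d^{1.2}$ and $\epsilon=d^{-0.1}$. Polynomial-time pure DP then has risk $\Omega(d^{-0.05})$. Exponential-time pure DP and linear-time approximate DP both achieve $\tilde O(d^{-0.075})$.

\section{Conclusion}

For linear losses under directional moments, pure DP and approximate DP can reach the same rate \eqref{eq:minimax}, but with very different resources. Approximate DP needs one pass and near-linear memory. At constant $\epsilon$ and $p=2$, pure DP needs a quadratic product of memory and passes. Exploiting higher moments also requires superpolynomial time if Conjecture \ref{conj} holds.

Two questions remain. For $p=2$ and large $n$, our bounds place the loss in risk at budget $S$ between $(d^2/S)^{1/6}$ and $(d^2/S)^{1/4}$, and we do not know the true exponent. In addition, our proof uses the same data order in every pass, so it does not cover reshuffling between passes.

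\appendices

\section{Proof of Lemma \ref{lem:block} and Lemma \ref{lem:transcript}}\label{app:block}

\textbf{Proof of Lemma \ref{lem:block}.} We generate the block first and $z$ afterwards. Draw $X\sim\gamma$, $a$ and $\xi'\sim\N(0,I_d)$ independently, and set
\[
z=(X^\top a+\xi')/\sqrt2.
\]
For every fixed $a$ we have $z\sim\N(0,I_d)$, so $z$ is independent of $a$. Given $(a,z)$, the vector $X^\top a$ has law $\N(z/\sqrt2,I_d/2)$. The matrix $(I-aa^\top)X$ is independent of it and keeps its original law. Comparing with \eqref{eq:plant}, the conditional law of $X$ given $z$ is $\gamma_z$.

Let $\nu$ be the law of $z$ given $X\in A$. By Bayes' rule, its density relative to $\N(0,I_d)$ is $\gamma_z(A)/\gamma(A)$. Hence
\[
\E_z\left[\ln\frac{\gamma(A)}{\gamma_z(A)}\right]=\KL\big(\N(0,I_d)\,\|\,\nu\big).
\]
Take the coupling $(X,X')$ of Lemma \ref{lem:basics}(2), independently of $a$. Then $\N(0,I_d)$ is the mixture of the laws $\N(X^\top a/\sqrt2,I_d/2)$, and $\nu$ is the mixture of the laws $\N(X'^\top a/\sqrt2,I_d/2)$. By joint convexity of the divergence and \eqref{eq:iso},
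\[
\KL\big(\N(0,I_d)\,\|\,\nu\big)\le\frac12\E\norm{(X-X')^\top a}^2\le\frac{\E\norm{X-X'}_F^2}{2(t-1)}\le\frac1{t-1}\ln\frac1{\gamma(A)}.
\]

\textbf{Proof of Lemma \ref{lem:transcript}.} Condition on $u$ and on the random string $\omega$. Let $\Pi$ list the memory state at the end of every block in every pass. It takes at most $2^{mS}$ values.

We have $\Pi=\pi$ exactly when each block maps each of its $T$ incoming states, as specified by $\pi$, to the specified outgoing state. This is a separate condition on each block. Thus $\{\Pi=\pi\}$ is a product set $A_1^\pi\times\dots\times A_m^\pi$ in terms of the $m$ noise matrices, and these sets do not depend on $z$. The probability of $\pi$ in the honest experiment is $q(\pi)=\prod_j\gamma(A_j^\pi)$. In the planted experiment, given $z$, it is $q_z(\pi)=\prod_j\gamma_z(A_j^\pi)$. By Lemma \ref{lem:block},
\[
\E_z\KL(q\|q_z)=\sum_\pi q(\pi)\sum_{j=1}^m\E_z\left[\ln\frac{\gamma(A_j^\pi)}{\gamma_z(A_j^\pi)}\right]\le\frac1{t-1}\sum_\pi q(\pi)\ln\frac1{q(\pi)}\le\frac{mS\ln2}{t-1}\le\frac{2mS}t.
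\]
The variables $u,\omega,z$ are independent and have the same laws in both experiments. By the chain rule, the same bound holds for the joint law of $(u,\omega,z,\Pi)$. The output is a function of $(\omega,\Pi)$, so data processing completes the proof.

\section{Proof of Lemma \ref{lem:shift}}\label{app:shift}

Put $\zeta=z/\sqrt d$, $u'=u-b\zeta$ and $\zeta'=\zeta+bu$. The vectors $u'$ and $\zeta'$ are jointly Gaussian and uncorrelated, hence independent. Moreover, $g=\zeta'/\sqrt{1+b^2}\sim\N(0,I_d/d)$ and $u=(u'+b\zeta')/(1+b^2)$. Define
\[
y=\hat u-\frac{u'}{1+b^2}=(\hat u-u)+\frac{b}{\sqrt{1+b^2}}\,g.
\]
The first expression shows that $y$ is independent of $\zeta'$.

By Lemma \ref{lem:basics}(4), outside an event of probability $3e^{-d/64}$ we have $\norm u^2\le2$ and $3/4\le\norm g^2\le2$. If $E$ also holds, then $\norm y\le1/3+1=4/3$ and
\[
\ip y{\zeta'}=\ip{\hat u-u}\zeta+b\ip{\hat u-u}u+b\norm g^2\ge-\frac{\sqrt2}3b+\frac34b\ge\frac b4.
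\]
Given any $y$ with $\norm y\le4/3$, the variable $\ip y{\zeta'}$ is centered Gaussian with variance at most $32/(9d)$. Therefore
\[
\Pb(E)\le3e^{-d/64}+e^{-9b^2d/1024}\le4e^{-b^2d/120}.
\]

\section{Proof of Theorem \ref{thm:mean}}\label{app:mean}

\textbf{Parameters.} Set
\[
k=\frac{\Lambda}{500\epsilon},\quad m=\left\lfloor\min\left\{k,\sqrt{\frac{\Lambda n}{4000S}}\right\}\right\rfloor,\quad t=\left\lceil\frac nm\right\rceil,\quad h=\left\lfloor\frac km\right\rfloor,\quad r=\frac{\tau d}{\sqrt\Lambda},
\]
with $\tau$ from \eqref{eq:tau}. The hypotheses give $m,h\ge1$ and $k\le n/500$, so $t\ge2h$. The stream has $mt\ge n$ rows, of which the estimator uses the first $n$. By construction,
\begin{equation}\label{eq:budgets}
\epsilon mh\le\frac\Lambda{500},\qquad\frac{mS}t\le\frac{m^2S}n\le\frac\Lambda{4000}.
\end{equation}
Since $k/(2m)\le h\le k/m$ and $n/m\le t\le2n/m$, we have $\sqrt{km}/(4n)\le\tau\le\sqrt{km}/n$. The upper bound and $m\le k$ give $r\le d\sqrt\Lambda/(500n\epsilon)\le\sqrt d/2$. The lower bound gives $r\gtrsim d\sqrt m/(n\sqrt\epsilon)$. Substituting the value of $m$ yields \eqref{eq:r}.

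\textbf{Lower bound of $\Pb_1(E)$.} Suppose, for a contradiction, that $\Pb_0(\norm{\hat u-u}\le1/3)\ge1/2$. Under $\Pb_0$, the vector $z$ is symmetric and independent of $(\hat u,u)$. Hence $\Pb_0(E)\ge1/4$ for the event \eqref{eq:event}. By Lemma \ref{lem:transcript}, Lemma \ref{lem:basics}(3) and \eqref{eq:budgets},
\begin{equation}\label{eq:low}
\Pb_1(E)\ge\frac1{16}e^{-8mS/t}\ge\frac1{16}e^{-\Lambda/500}.
\end{equation}

\textbf{Upper bound of $\Pb_1(E)$.} Let $\Pb_2$ be the planted experiment in which the $mh$ hidden rows are replaced by zero before the estimator is run. The dataset is now a function of
\[
ru-\tau z=r\big(u-bz/\sqrt d\big),\qquad b=\sqrt{\Lambda/d}\le1,
\]
and of the variables $(H,G,\xi)$ of all blocks, which are independent of $(u,z)$. Lemma \ref{lem:shift} gives $\Pb_2(E)\le4e^{-\Lambda/120}$.

For fixed $(u,z)$, the event $E$ is an event about the output alone. We apply group privacy conditionally on $(u,z)$ and on the two datasets, and then average. This gives
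\begin{equation}\label{eq:up}
\Pb_1(E)\le e^{\epsilon mh}\big(\Pb_2(E)+e^{-\Lambda/2}\big)\le5e^{\Lambda/500-\Lambda/120}.
\end{equation}
Together, \eqref{eq:low} and \eqref{eq:up} imply $\Lambda(\frac1{120}-\frac1{250})\le\ln80$. This is false for $\Lambda\ge2000$, and the theorem follows.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $N=\lceil\Gamma d/\epsilon\rceil$. Since $\Gamma\ge1$, we have $d/\epsilon\le N\le2\Gamma d/\epsilon$ and $S\le\Lambda N/4000$. Let $r$ be the radius given by Theorem \ref{thm:mean} for $N$ samples. The first term in \eqref{eq:r} equals $(\Gamma d/(N\epsilon))^{3/4}\ge1/2$. The second is at least $\sqrt\Lambda/(2\Gamma)\ge1/2$, because $S\ge d$ implies $\Gamma\le\Lambda^{1/3}$. Hence $r\gtrsim1$. Put
\[
q=\min\left\{1,\frac N{10n}\right\},\qquad\lambda=\frac{q^{-1/p}}{2r+\sqrt p},\qquad\theta=q\lambda r.
\]
Then $\theta\gtrsim q^{1-1/p}$. It suffices to show that $\Risk(\A)>\theta/1000$.

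Suppose otherwise. We build an estimator for a stream $X_1,\dots,X_N$. Using its random string, it marks each of $n$ positions independently with probability $q$. It puts $\lambda X_j$ in the $j$-th marked position for $j\le N$, and zero in all other positions. It runs $\A$ on this dataset and returns $\hat\mu=r\hat w$. This is a streaming algorithm with budget $S$. It is $(\epsilon,\delta)$-DP, since each $X_j$ affects at most one entry.

Now let $u\sim\N(0,I_d/d)$ and $X_j\sim\N(ru,I_d)$. By Markov's inequality, more than $N$ positions are marked with probability at most $0.1$. Outside this event, the dataset agrees with $n$ i.i.d.\ copies of a vector $Z$ that is $\lambda X$ with probability $q$ and zero otherwise, where $X\sim\N(ru,I_d)$. Note that $\E[Z\mid u]=\theta u$.

Since $d\ge2000$, we have $|\norm u-1|\le1/6$ with probability at least $0.9$. For such $u$ and any unit vector $v$,
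\[
\big(\E|\ip vZ|^p\big)^{1/p}\le q^{1/p}\lambda\,(r\norm u+\sqrt p)\le1.
\]
So $Z$ defines a linear instance, and Lemma \ref{lem:direction} applies. We obtain
\[
\Pb(\norm{\hat\mu-ru}\le r/3)\ge0.9\cdot0.9-0.1>1/2,
\]
which contradicts Theorem \ref{thm:mean}.

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\textbf{Implementation.} Replace a sample by zero if its norm exceeds $2\sqrt{nd/\beta}$. Otherwise round it to the grid $(nd)^{-1}\mathbb Z^d$. Let $K$ be the sample size in Theorem \ref{thm:hkm} for dimension $g$, accuracy $1$, radius $\sqrt{nd}$ and failure probability $\beta/(2J)$. Each bucket has $B=\lfloor n/(JK)\rfloor\ge1$ samples. We multiply the bucket means by $\sqrt B/2$, apply the estimator, and undo the scaling. The result is projected onto the ball of radius $\sqrt d$ and rounded to the same grid.

The state consists of at most $gK+d$ numbers of logarithmic length, which gives the memory bound. Each sample affects one input of one call to an $\epsilon$-DP estimator, so the method is $\epsilon$-DP.

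\textbf{Accuracy.} Since $\E\norm X^2\le2d$, some sample is replaced by zero with probability at most $\beta/2$. We may therefore analyze the method with rounding only. Rounding moves a sample by at most $1/n$. The rounded distribution thus has covariance $\preceq4I$ and mean within $1/n$ of $\mu$.

Within a segment, the scaled bucket means are i.i.d., with covariance $\preceq I$ and mean of norm at most $\sqrt{nd}$. With probability $1-\beta/2$, all $J$ calls have error at most $1$ on this scale. Hence
\[
\norm{\hat\mu-\mu}\lesssim\sqrt{\frac JB}+\frac1n\lesssim J\sqrt{\frac Kn}=\tilde O\left(\frac d{\sqrt{gn\epsilon}}\right).
\]

\section{Proof of Theorem \ref{thm:time}}\label{app:time}

\textbf{The test.} Given $X_1,\dots,X_n$, independently draw $u\sim\N(0,I_d/d)$, a $d\times d$ matrix $M$ with i.i.d.\ $\N(0,1/d)$ entries, and $W_1,\dots,W_n\sim\N(0,I_d)$. Set
\[
Y_i=\Delta u+MX_i+W_i.
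\]
Run $\A$ on $Z_i=Y_i/(5\sqrt p)$, and accept if $\norm{\hat w-u}\le1/3$. Let $\theta=\Delta/(5\sqrt p)$. Since $\Delta\ge\sqrt\eta/2$, the choice $c_p=10^{-5}/\sqrt p$ ensures $\Risk(\A)\le\theta/1000$.

\textbf{Null law.} With probability $1-e^{-\Omega(d)}$, we have $|\norm u-1|\le1/6$ and $\norm M\le3$. Given such $(u,M)$, the $Y_i$ are i.i.d.\ $\N(\Delta u,MM^\top+I)$. Their one-dimensional projections have $L^p$ norm at most $7\Delta/6+\sqrt{10p}\le5\sqrt p$. So the $Z_i$ form a linear instance with mean $\theta u$. By Lemma \ref{lem:direction}, the test accepts with conditional probability at least $0.9$.

\textbf{Planted law.} By Chernoff bounds, with probability $1-e^{-\Omega(d)}$ the variables in \eqref{eq:pancake} satisfy
\[
\sum_iy_i\le\frac d{50\epsilon},\qquad\sigma^2\sum_i\xi_i^2\le\frac d{50}.
\]
Fix all variables in \eqref{eq:pancake} subject to these bounds. The vector $\zeta=Mv$ has law $\N(0,I_d/d)$ and is independent of $M^\perp=M(I-vv^\top)$. For each $i$ with $y_i=0$,
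\[
Y_i=\Delta(u-\zeta)+M^\perp G_i+\sigma\xi_i\zeta+W_i.
\]
Let $Q_1$ be the experiment in which the samples with $y_i=1$ are replaced by zero. Let $Q_2$ be the same experiment with the terms $\sigma\xi_i\zeta$ also removed.

Under $Q_2$, the data depend on $(u,\zeta)$ only through $u-\zeta$. Given this difference, $u$ is Gaussian with covariance $I_d/(2d)$ and is independent of $\hat w$. By Lemma \ref{lem:basics}(4), $Q_2(\text{accept})\le e^{-d/3}$.

Given $(u,M)$, the two experiments differ by a shift of the Gaussian vectors $W_i$. The second moment of their likelihood ratio under $Q_2$ is at most $\exp(\sigma^2\norm\zeta^2\sum_i\xi_i^2)$. This is at most $e^{d/25}$ when $\norm\zeta^2\le2$. By the Cauchy--Schwarz inequality,
\[
Q_1(\text{accept})\le\Pb(\norm\zeta^2>2)+\sqrt{e^{d/25}e^{-d/3}}\le2e^{-d/7}.
\]
Finally, group privacy bounds the acceptance probability of the original test by
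\[
e^{d/50}\big(2e^{-d/7}+e^{-d/2}\big)=e^{-\Omega(d)}.
\]

\section{Proof of Lemma \ref{lem:ld}}\label{app:ld}

Let $h_j$ be the orthonormal Hermite polynomials, and let $c_j=\E h_j(\ip{X_1}v)$ under the planted law. Then $c_0=1$ and $c_1=c_2=0$. In general, $c_j=(1-\sigma^2)^{j/2}\E h_j(x)$, where $x=(y_1-\eta)/\sqrt{\eta(1-\eta)}$.

The identity $\sqrt{j!}\,h_j(x)=\E_\xi(x+\mathrm i\xi)^j$, with $\xi\sim\N(0,1)$, gives
\[
|h_j(x)|\le\frac{(|x|+\sqrt j)^j}{\sqrt{j!}}\le\big(\sqrt e(1+|x|)\big)^j.
\]
We have $|x|\le1$ with probability $1-\eta$, and $|x|\le\eta^{-1/2}$ always. Hence $|c_j|\le5^j\eta^{1-j/2}$ for $j\ge3$.

Let $v,v'$ be independent uniform unit vectors. By the Hermite expansion, the component of the likelihood ratio of degree $j\ge1$ has squared norm
\[
V_j=\E\ip v{v'}^j\sum_{j_1+\dots+j_n=j}\ \prod_{i=1}^nc_{j_i}^2.
\]
A nonzero term has $q\le j/3$ nonzero indices. For each $q$ there are at most $n^q\binom{j-1}{q-1}$ such terms, and each is at most $25^j\eta^{2q-j}$. Also $\E\ip v{v'}^j\le(j/d)^{j/2}$, and $n\eta^2\ge1$ for large $d$. Therefore
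\[
V_j\le\left(50\sqrt{\frac jd}\left(\frac n\eta\right)^{1/3}\right)^j.
\]
Now $n/\eta\le100n^2/d\le100d^{3/2-2\kappa}$. For $j\le d^\kappa$, the expression in parentheses is $O(d^{-\kappa/6})$, so $\sum_{1\le j\le d^\kappa}V_j=o(1)$. The Cauchy--Schwarz inequality gives the claim.

\end{document}
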